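# Sharp Vanishing Discount Rates for Risk-Sensitive Control of Skip-Free Random Walks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the discounted dynamic game of Hernández-Hernández and Marcus approximates the optimal risk-sensitive average cost. The models are controlled random walks on the nonnegative integers with unit downward jumps, bounded upward jumps, compact action sets, near-monotone cost, and data that do not depend on the state outside a finite set. The error is estimated from both sides through one explicit integral. As the discount factor $\beta$ tends to one, the error is either $O(1-\beta)$ or lies between positive multiples of $(1-\beta)^{2/3}$ and $(1-\beta)^{1/2}$. Every exponent in $[1/2,2/3]$ occurs. In the slow case, under a uniqueness and nondegeneracy condition, the leading constant is given by a zero of the Airy function or of its derivative.

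**Key Words.** Risk-sensitive control, Vanishing discount, Isaacs equation, Rate of convergence, Controlled queues, Airy function.

**AMS Classification.** 90C40 (93E20, 60J10).

## 1. Introduction

In this paper we study the accuracy of the vanishing discount method for risk-sensitive average cost control on a denumerable state space. Hernández-Hernández and Marcus [HM2] treated near-monotone costs by means of a discounted game, in which an opponent may change the transition law at the price of a relative entropy. If $V_\beta$ is the value of this game, the optimal average cost $\rho^*$ is obtained as a limit of $(1-\beta)V_\beta$. We ask how large the error $\rho^*-(1-\beta)V_\beta(x)$ is.

The method has been extended to Borel spaces [J], [CS], and convergence is known for finite models with any communication structure [CH] and for a class of communicating denumerable models [SCC]. Other approaches to near-monotone costs are in [BoM] and [BP]; see also the survey [BB]. When the dynamic programming equation has a bounded solution, as in [FH] and [HM1], a comparison argument shows that the error is $O(1-\beta)$. We know of no determination of the order of the error in the setting of [HM2], where relative value functions are typically unbounded. Sharp vanishing discount rates were recently found for first-order Hamilton–Jacobi equations on compact manifolds [N], but these concern the relative value function and not the ergodic constant.

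We answer the question for controlled walks of the type that describes a single-server queue with bounded batch arrivals, assuming that the data are independent of the state outside a finite set. There are two regimes, separated by an explicit criterion. In the first the error is $O(1-\beta)$. In the second it is at least of order $(1-\beta)^{2/3}$ and at most of order $(1-\beta)^{1/2}$. The second regime is not exceptional: it contains the simplest stable queue, charged a fixed cost while busy, whenever the risk aversion is large enough.

With finitely many actions, the exponent in the second regime is $2/3$. With compact action sets it depends on the size of the set of nearly optimal slopes of the relative value function. We give examples in which it equals $2/(3+d)$, where $d\in[0,1]$ is the Minkowski dimension of the action set. We also show that under the hypotheses of [HM2] alone the convergence can be arbitrarily slow.

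Two ingredients have precedents. Transitions in the recurrence behavior of tilted or optimally controlled processes are studied in [BaM], [I], and [CI]. The exponent $2/3$ and the Airy function are familiar for an uncontrolled walk above a wall in a weak linear potential [AS], [ISV]; see also [FS]. In our problem the discount plays the part of that potential, and Theorem 4.3 uses the same scaling. The exponents below $2/3$ come from the minimization over actions. All estimates are proved by constructing subsolutions and supersolutions of the Isaacs equation.

Section 2 presents the model and computes $\rho^*$. Section 3 estimates the value of the game. The main results are in Section 4, and the examples in Section 5.

## 2. Preliminaries

**The Control Model.** The state space is $S=\{0,1,\dots\}$. At state $x$ the admissible actions form a set $A(x)$, the cost is $c(x,a)$, and the transition law is $\pi(y|x,a)$. For a policy $\delta$, possibly randomized and history dependent, let
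$$
J(x,\delta)=\limsup_{T\to\infty}\frac1T\log E_x^\delta\exp\Big\{\sum_{t=0}^{T-1}c(x_t,a_t)\Big\},\qquad J(x)=\inf_\delta J(x,\delta).
$$
The risk factor has been absorbed into $c$.

**Assumption A.1.** There are integers $N,R\ge1$ such that the following hold.

(i) Each $A(x)$ is a nonempty compact metric space, $c(x,\cdot)$ is continuous and nonnegative, and $\pi(y|x,\cdot)$ is continuous.

(ii) $\pi(y|x,a)=0$ unless $x-1\le y\le x+R$. Moreover, $\sum_{y>x}\pi(y|x,a)>0$ for all $x$ and $a$, and $\pi(x-1|x,a)>0$ whenever $x\ge1$.

(iii) For $x\ge N$, the data $A(x)=A_\infty$, $c(x,a)=c(a)$, and $\pi(x+k|x,a)=p_k(a)$ do not depend on $x$.

**Assumption A.2.** $J(0)<\min_{a\in A_\infty}c(a)$.

Assumption A.1 is in force until the end of Section 4. For $g:S\to\mathbb R$ define
$$
\mathcal Gg(x)=\min_{a\in A(x)}\Big\{c(x,a)+\log\sum_y\pi(y|x,a)e^{g(y)-g(x)}\Big\}.
$$
For $a\in A_\infty$ and $\theta\in\mathbb R$ put
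$$
H(a,\theta)=c(a)+\log\sum_{k=-1}^Rp_k(a)e^{k\theta},\qquad H(\theta)=\min_{a\in A_\infty}H(a,\theta).
$$
Let $p^\theta(a)$ be the probability vector proportional to $(p_k(a)e^{k\theta})_k$. Its mean and variance are $\partial_\theta H(a,\theta)$ and $\partial^2_\theta H(a,\theta)$. Hence $H$ is Lipschitz with constant $R$, and $0<\partial_\theta^2H(a,\theta)\le R^2$. Note that $H(0)=\min_a c(a)$.

The states below $N$ enter through a single function $b$. The next lemma is proved in the Appendix.

**Lemma 2.1.** *For each $\theta\ge0$ there are a number $b(\theta)$ and a function $\psi_\theta$ on $S$ such that*
$$
\psi_\theta(x)=\theta(x-N+1)\quad(x\ge N-1),\qquad \mathcal G\psi_\theta(x)=b(\theta)\quad(x<N).
$$
*The function $b$ is strictly increasing and tends to infinity. On bounded intervals of $\theta$, it is bi-Lipschitz and the values $\psi_\theta(x)$, $x<N$, are bounded.*

Since downward jumps have size one, $\mathcal G\psi_\theta(x)=H(\theta)$ for $x\ge N$. We now let the slope vary. Fix $\Theta>0$. A *profile* is a nonincreasing sequence $D=(D_0,D_1,\dots)$ in $[0,\Theta]$. Given a profile and $\theta\in[0,\Theta]$, define
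$$
g_{\theta,D}(x)=\psi_\theta(x)\quad(x<N),\qquad g_{\theta,D}(N+j)=D_0+\dots+D_j\quad(j\ge0).
$$

**Lemma 2.2.** *There is $\alpha>0$, depending only on the model and $\Theta$, such that $g=g_{\theta,D}$ has the following properties.*

(a) *For $x<N$, $\mathcal Gg(x)\le b(\theta)$ if $D_0\le\theta$, and $\mathcal Gg(x)\ge b(\theta)$ if $D_R\ge\theta$.*

(b) *For $j\ge0$,*
$$
H(D_j)-R(D_j-D_{j+R})\le\mathcal Gg(N+j)\le H(D_j)-\alpha(D_j-D_{j+1}).
$$

*Proof.* For $x<N$, $\mathcal Gg(x)$ is nondecreasing in $g(N),\dots,g(N+R-1)$ and does not involve later values. This gives (a).

For (b), set $d_{-1}=d_0=0$ and $d_k=\sum_{i=1}^k(D_j-D_{j+i})$ for $k\ge1$. Then
$$
\mathcal Gg(N+j)=\min_{a\in A_\infty}\Big\{H(a,D_j)+\log\sum_kp_k^{D_j}(a)e^{-d_k}\Big\}.\tag{2.1}
$$
The lower bound follows from $d_k\le R(D_j-D_{j+R})$. Let $q>0$ be the minimum of $\sum_{k\ge1}p_k^{\theta'}(a)$ over $A_\infty\times[0,\Theta]$. Since $d_k\ge d_1$ for $k\ge1$, the logarithm in (2.1) is at most $-q(1-e^{-d_1})\le-qe^{-\Theta}d_1$. □

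**Theorem 2.3.** *Let*
$$
\rho^*:=\min_{\theta\ge0}\max\{b(\theta),H(\theta)\}.\tag{2.2}
$$
*Then, for all $x\in S$,*
$$
\min\{\rho^*,H(0)\}\le J(x)\le\rho^*.\tag{2.3}
$$
*Consequently, Assumption A.2 holds if and only if $\rho^*<H(0)$. In that case $J\equiv\rho^*$, and some stationary policy is optimal at every state.*

*Proof.* Let $\theta$ attain the minimum in (2.2). Then $\mathcal G\psi_\theta\le\rho^*$. If $f(x)$ attains the minimum in $\mathcal G\psi_\theta(x)$, successive conditioning gives
$$
E_x^f\exp\Big\{\sum_{t<T}c(x_t,a_t)+\psi_\theta(x_T)\Big\}\le e^{T\rho^*+\psi_\theta(x)}.
$$
As $\psi_\theta$ is bounded below, $J(x,f)\le\rho^*$.

Now let $m<\min\{\rho^*,H(0)\}$ and $\theta_m=\min\{\theta\ge0:b(\theta)\ge m\}$. We have $H>m$ on $[0,\theta_m]$. This is clear if $\theta_m=0$; otherwise $b\le m<\rho^*$ on this interval, so that $H\ge\rho^*$ there. Take $D_j=\max\{0,\theta_m-\eta(j-R)^+\}$ with $\eta>0$ small. The function $g=g_{\theta_m,D}$ is bounded, and $\mathcal Gg\ge m$ by Lemma 2.2. Conditioning as above gives $J(x,\delta)\ge m$ for every $\delta$. This proves (2.3), and the rest follows. □

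From now on Assumption A.2 is also in force. By Theorem 2.3, the hypotheses of [HM2] are then satisfied.

A minimizer $\theta$ in (2.2) has $b(\theta)\le\rho^*$ and $H(\theta)\le\rho^*<H(0)$, so it is positive. Thus there is a unique $\bar\theta>0$ with $b(\bar\theta)=\rho^*$. Define
$$
F(\theta)=H(\theta)-\rho^*\quad(0\le\theta\le\bar\theta),\qquad Z=\{\theta\in[0,\bar\theta]:F(\theta)=0\}.
$$
Since $b<\rho^*$ on $[0,\bar\theta)$, we have $F\ge0$. Also $F(0)>0$, and $Z$ is the nonempty set of minimizers in (2.2).

**Definition 2.4.** The model is *marginal* if there are $\theta\in Z$ and $a\in A_\infty$ with $H(a,\theta)=\rho^*$ and $\partial_\theta H(a,\theta)=0$. Otherwise it is *regular*.

**Remark 2.5.** Suppose that $\theta\in Z$ and $H(a,\theta)=\rho^*$. Then $\theta$ minimizes $H(a,\cdot)$ on $[0,\bar\theta]$, so $\partial_\theta H(a,\theta)\le0$, with equality if $\theta<\bar\theta$. Hence the model is regular exactly when $Z=\{\bar\theta\}$ and every action attaining $H(\bar\theta)$ has $\partial_\theta H(a,\bar\theta)<0$. Marginality means that, for some optimal slope and action, the tilted walk $p^\theta(a)$ has zero drift.

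We fix $\Theta=\bar\theta+1$ and a bound $C_0$ for $|\psi_\theta(x)|$ over $x<N$ and $\theta\in[0,\Theta]$. The letters $C,C_i,c_i$ denote positive constants independent of the discount factor.

## 3. The Discounted Dynamic Game

In the game of [HM2], Player 1 chooses $a\in A(x)$ and Player 2 then chooses the law $\mu$ of the next state. Player 1 pays $c(x,a)$ minus the relative entropy of $\mu$ with respect to $\pi(\cdot|x,a)$, and payments are discounted by $\beta\in(0,1)$. By [HM2, Lemmas 3.2 and A.1], the upper value $V_\beta$ is the minimal nonnegative solution of the Isaacs equation
$$
V_\beta(x)=\min_{a\in A(x)}\Big\{c(x,a)+\log\sum_y\pi(y|x,a)e^{\beta V_\beta(y)}\Big\}.\tag{3.1}
$$
Here $c$ is bounded, so the right side is a contraction on bounded functions and $V_\beta$ is the unique bounded solution. We use no other property of $V_\beta$. Write
$$
\varepsilon=\frac{1-\beta}{\beta},\qquad e_\beta(x)=\rho^*-(1-\beta)V_\beta(x).
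$$

**Lemma 3.1.** *Let $t\in\mathbb R$ and $g:S\to\mathbb R$.*

(a) *If $g$ is bounded below and $\mathcal Gg\le\rho^*-t+\varepsilon g$, then $e_\beta\ge t-\varepsilon g$.*

(b) *If $g$ is bounded above and $\mathcal Gg\ge\rho^*-t+\varepsilon g$, then $e_\beta\le t-\varepsilon g$.*

*Proof.* The operator $\mathcal Tu=u+\mathcal Gu$ is monotone and commutes with the addition of constants. The function $h=\beta V_\beta$ satisfies $\mathcal Th=(1+\varepsilon)h$ and $\varepsilon h=(1-\beta)V_\beta$.

In case (b), $u=g+(\rho^*-t)/\varepsilon$ satisfies $(1+\varepsilon)u\le\mathcal Tu$, and $M=\sup(u-h)$ is finite. Thus $(1+\varepsilon)(u-h)\le\mathcal Tu-\mathcal Th\le M$, which forces $M\le0$. This is the assertion. For (a), use $\sup(h-u)$. □

Taking $t=0$ and $g=\psi_\theta+C_0$ with $\theta\in Z$, we obtain
$$
e_\beta(x)\ge-C(1+x)\varepsilon.\tag{3.2}
$$

The rate will be expressed through the functions
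$$
\tau(t)=\min\{\theta\in[0,\bar\theta]:F(\theta)\le t\},\qquad
\Phi(t)=\int_{\tau(t)}^{\bar\theta}\frac{d\theta}{F(\theta)+t}\qquad(t>0).\tag{3.3}
$$
By Lemma 2.2(b), keeping $\mathcal Gg$ near $\rho^*-t$ requires the slope to fall by an amount of order $F+t$ at each state. So $\Phi(t)$ measures the number of states over which this can be done. The next two lemmas compare that number with $t/\varepsilon$.

**Lemma 3.2.** *There is a constant $K$ such that, if $\varepsilon\le t\le F(0)/2$ and $\varepsilon\Phi(t)\ge Kt$, then*
$$
e_\beta(x)\ge t-K(1+x)\varepsilon\qquad\text{for all }x\in S.
$$

*Proof.* Put $\varphi=F+t$ and $\theta_0=F(0)/(2R)$. The Lipschitz bound on $F$ gives $\tau(t)\ge\theta_0$. The constants below do not depend on $t$.

We first show that
$$
\sqrt{\varphi(\theta)}\le\sqrt{\varphi(\theta')}+C_1(\theta-\theta')\qquad(\theta_0\le\theta'\le\theta\le\bar\theta).\tag{3.4}
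$$
Let $a$ attain $H(\theta')$ and put $d=\partial_\theta H(a,\theta')$. Whenever $\theta'+s\in[0,\bar\theta]$,
$$
0<\varphi(\theta'+s)\le\varphi(\theta')+ds+\tfrac12R^2s^2.
$$
The choice $s=-\theta_0\big(\varphi(\theta')/(2\max F)\big)^{1/2}$ is allowed, and gives $d\le C\sqrt{\varphi(\theta')}$. The choice $s=\theta-\theta'$ then gives (3.4).

Let $M=1/\alpha$, and fix $\eta>0$ with $C_1M\sqrt\eta\le1/2$. By Lemma 2.1 there is $C_2$ such that $b(\theta)\le\rho^*-t$ for $0\le\theta\le\bar\theta-C_2t$. Consider the compact set
$$
U=\{\theta:\ \tau(t)\le\theta\le\bar\theta-C_2t,\ \varphi(\theta)\le\eta\}.
$$
Since $\varphi\ge t$,
$$
\Phi(t)\le\int_U\frac{d\theta}{\varphi}+\frac{\bar\theta}{\eta}+C_2.\tag{3.5}
$$
Our hypotheses give $\Phi(t)\ge K$, so $U$ is nonempty if $K$ is large.

Let $u_0=\max U$, and let $u_{j+1}$ be the largest point of $U$ not exceeding $u_j-M\varphi(u_j)$, as long as one exists. The sequence ends at some $u_n$, and the intervals $[u_j-M\varphi(u_j),u_j]$, $0\le j\le n$, cover $U$. By (3.4) and the choice of $\eta$, we have $\varphi\ge\varphi(u_j)/4$ on the part of $U$ in the $j$th interval. The integral in (3.5) is therefore at most $4M(n+1)$. Using $t\ge\varepsilon$, we get
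$$
Kt/\varepsilon\le\Phi(t)\le4Mn+C_3\,t/\varepsilon.
$$
For $K$ large this implies $\varepsilon\theta_0n\ge2t$.

Take $D_j=u_j$ for $j<n$ and $D_j=\tau(t)$ for $j\ge n$, and let $g=g_{D_0,D}+C_0\ge0$. We apply Lemma 2.2.

- For $x<N$, $\mathcal Gg(x)\le b(D_0)\le\rho^*-t$.
- For $j<n$, we have $D_j-D_{j+1}\ge M\varphi(D_j)$, so $\mathcal Gg(N+j)\le H(D_j)-\varphi(D_j)=\rho^*-t$.
- For $j\ge n$, $\mathcal Gg(N+j)\le H(\tau(t))\le\rho^*+t$, while $\varepsilon g(N+j)\ge\varepsilon\theta_0n\ge2t$.

Thus $\mathcal Gg\le\rho^*-t+\varepsilon g$. Since $g(x)\le2C_0+\bar\theta x$, Lemma 3.1(a) completes the proof. □

**Lemma 3.3.** *There is a constant $K$ such that, if $t>0$ and $K\varepsilon\Phi(s)\le s$ for all $s\ge t$, then*
$$
e_\beta(x)\le t+K\varepsilon\qquad\text{for all }x\in S.
$$

*Proof.* Put $\varphi=F+t$ and $\lambda=1/(4R^2)$. Define
$$
D_0=\dots=D_R=\bar\theta,\qquad D_{j+1}=\max\{0,D_j-\lambda\varphi(D_j)\}\quad(j\ge R),
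$$
and $g=g_{\bar\theta,D}-C_0-(R+1)\bar\theta$. The profile reaches zero in finitely many steps, so $g$ is bounded. For $x<N$ we have $g(x)\le0$ and $\mathcal Gg(x)\ge\rho^*$.

On $[D_{j+1},D_j]$ the Lipschitz bound gives $\varphi\le(1+\lambda R)\varphi(D_j)$. As $(1+\lambda R)^R\le2$, it follows that $D_j-D_{j+R}\le2R\lambda\varphi(D_j)$. By Lemma 2.2(b),
$$
\mathcal Gg(N+j)\ge\rho^*-t+\tfrac12\varphi(D_j).\tag{3.6}
$$
If $i\ge R$ and $D_{i+1}>0$, the integral of $1/\varphi$ over $[D_{i+1},D_i]$ is at least $\lambda/2$. Counting the positive terms of the profile, we find
$$
g(N+j)\le\frac{2\bar\theta}{\lambda}\int_{D_j}^{\bar\theta}\frac{d\theta}{\varphi}.\tag{3.7}
$$

Let $k\ge0$ be the least integer with $2^kt\ge\varphi(D_j)$. Then $2^kt\le2\varphi(D_j)$ and $D_j\ge\tau(2^kt)$. For $i\ge1$ we have $F>2^{i-1}t$ on $[\tau(2^it),\tau(2^{i-1}t))$, and so $F+2^it\le3\varphi$ there. Therefore
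$$
\int_{D_j}^{\bar\theta}\frac{d\theta}{\varphi}\le3\sum_{i=0}^k\Phi(2^it)\le\frac{3\cdot2^{k+1}t}{K\varepsilon}\le\frac{12\,\varphi(D_j)}{K\varepsilon}.
$$
If $K\ge48\bar\theta/\lambda$, then (3.7) gives $\varepsilon g(N+j)\le\varphi(D_j)/2$. Together with (3.6), this shows that $\mathcal Gg\ge\rho^*-t+\varepsilon g$. Finally $g\ge-2C_0-(R+1)\bar\theta$, and Lemma 3.1(b) applies. □

## 4. Rates of Convergence

We can now state the main results. Define the nondecreasing function
$$
r(\varepsilon)=\sup\{t>0:\varepsilon\Phi(t)\ge t\}.
$$
Clearly $\Phi(t)\le\bar\theta/t$. For small $t$ we have $F\le t$ on an interval of length $t/R$ ending at a point of $Z$, so $\Phi(t)\ge1/(2R)$. Hence, for small $\varepsilon$,
$$
\varepsilon/(2R)\le r(\varepsilon)\le(\bar\theta\varepsilon)^{1/2}.\tag{4.1}
$$

**Theorem 4.1.** *Under Assumptions A.1 and A.2 there is a constant $K$ such that, for all $\beta$ close to $1$ and all $x\in S$,*
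$$
r(\varepsilon/K)-K(1+x)\varepsilon\ \le\ \rho^*-(1-\beta)V_\beta(x)\ \le\ r(K\varepsilon)+K\varepsilon .
$$

*Proof.* Let $K$ be large enough for Lemmas 3.2 and 3.3. Every $t>r(K\varepsilon)$ satisfies the hypothesis of Lemma 3.3, which gives the upper bound.

Next suppose that $\varepsilon\Phi(t)\ge Kt$. By (4.1), $t\le F(0)/2$ if $\varepsilon$ is small. When $t\ge\varepsilon$ we use Lemma 3.2, and when $t<\varepsilon$ we use (3.2). In both cases $e_\beta(x)\ge t-C(1+x)\varepsilon$. Take the supremum over $t$ and increase $K$. □

Let $\mu(t)$ be the Lebesgue measure of $\{\theta\in[0,\bar\theta]:F(\theta)\le t\}$. We write $f\asymp g$ if $f/g$ stays between two positive constants in the limit considered.

**Theorem 4.2.** *Let Assumptions A.1 and A.2 hold, fix $x\in S$, and let $\beta\uparrow1$.*

(a) *If the model is regular, then $e_\beta(x)=O(1-\beta)$.*

(b) *If the model is marginal, there are constants $c_1,C>0$ such that eventually*
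$$
c_1(1-\beta)^{2/3}\le e_\beta(x)\le C(1-\beta)^{1/2}.
$$

(c) *If $\mu(t)\asymp t^\gamma$ as $t\downarrow0$, where $0\le\gamma\le1/2$, then $e_\beta(x)\asymp(1-\beta)^{1/(2-\gamma)}$. In particular, $e_\beta(x)\asymp(1-\beta)^{2/3}$ for every marginal model with $A_\infty$ finite.*

*Proof.* (a) We claim that $F(\theta)\ge c_0(\bar\theta-\theta)$ on $[0,\bar\theta]$ for some $c_0>0$. Otherwise there are $\theta_n<\bar\theta$ with $F(\theta_n)/(\bar\theta-\theta_n)\to0$, and $\theta_n\to\bar\theta$ because $Z=\{\bar\theta\}$. Let $a_n$ attain $H(\theta_n)$. Along a subsequence, $a_n$ converges to an action $a$ attaining $H(\bar\theta)$. From
$$
F(\theta_n)\ge H(a_n,\theta_n)-H(a_n,\bar\theta)
$$
we get $\partial_\theta H(a,\bar\theta)\ge0$, contrary to Remark 2.5.

The claim gives $\bar\theta-\tau(t)\le t/c_0$. Hence $\Phi\le1/c_0$ and $r(\varepsilon)\le\varepsilon/c_0$, and Theorem 4.1 applies.

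(b) By (3.3) and Fubini's theorem,
$$
\frac{\mu(t)}{2t}\le\Phi(t)\le\int_0^\infty\frac{\mu(s)}{(s+t)^2}\,ds.\tag{4.2}
$$
If $(\theta,a)$ is as in Definition 2.4, then $F(\theta')\le R^2(\theta'-\theta)^2/2$. Thus $\mu(t)\ge\sqrt t/R$ for small $t$, and (4.2) gives $r(\varepsilon)\ge(\varepsilon/(2R))^{2/3}$ for small $\varepsilon$. Now use (4.1) and Theorem 4.1.

(c) Since $\mu$ is bounded, $\mu(s)\le Cs^\gamma$ for all $s>0$. By (4.2), $\Phi(t)\asymp t^{\gamma-1}$, so $r(\varepsilon)\asymp\varepsilon^{1/(2-\gamma)}$. Theorem 4.1 gives the first assertion.

Each function $H(a,\cdot)-\rho^*$ is nonnegative and uniformly convex on $[0,\bar\theta]$, so it is at most $t$ on a set of measure $O(\sqrt t)$. If $A_\infty$ is finite, it follows that $\mu(t)=O(\sqrt t)$. In the marginal case the opposite bound was shown in (b). □

For the sharp constant, let $-\zeta_0$ and $-\zeta_1$ be the largest zeros of $\operatorname{Ai}$ and $\operatorname{Ai}'$, respectively. Thus $\zeta_0=2.3381\ldots$ and $\zeta_1=1.0187\ldots$.

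**Theorem 4.3.** *Let Assumptions A.1 and A.2 hold. Suppose that $Z=\{\theta^*\}$, that a single action $a^*$ attains $H(\theta^*)$, and that for some $\kappa>0$*
$$
H(\theta)=\rho^*+\tfrac12\kappa(\theta-\theta^*)^2+o\big((\theta-\theta^*)^2\big)\qquad(\theta\to\theta^*).
$$
*Put $\sigma^2=\partial_\theta^2H(a^*,\theta^*)$. Then, for every $x\in S$,*
$$
\lim_{\beta\uparrow1}\frac{\rho^*-(1-\beta)V_\beta(x)}{(1-\beta)^{2/3}}=\zeta\left(\frac{\sigma^4(\theta^*)^2}{2\kappa}\right)^{1/3},\qquad
\zeta=\begin{cases}\zeta_0&\text{if }\theta^*<\bar\theta,\\ \zeta_1&\text{if }\theta^*=\bar\theta.\end{cases}
$$

*Proof.* The hypotheses imply that $\partial_\theta H(a^*,\theta^*)=0$ and that
$$
F(\theta)\ge c_0(\theta-\theta^*)^2\qquad(0\le\theta\le\bar\theta)\tag{4.3}
$$
for some $c_0>0$. Put
$$
\omega=\frac{\sigma^2}{\kappa},\qquad B=\frac{\sigma^4}{2\kappa},\qquad \ell=\Big(\frac{B}{\varepsilon\theta^*}\Big)^{1/3},\qquad \nu=\frac B{\ell^2}=\varepsilon\theta^*\ell.
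$$
We must show that $e_\beta(x)/\nu\to\zeta$. We write $y=j/\ell$, and use the properties of $w=\operatorname{Ai}'/\operatorname{Ai}$ listed in Lemma A.1.

*Step 1: An expansion.* Let $v$ be nonincreasing and $C^1$ on a fixed compact interval. Suppose that, for $j\le i\le j+R$, the points $i/\ell$ lie in this interval and $D_i=\theta^*+\omega v(i/\ell)/\ell$. We claim that $g=g_{\theta,D}$ satisfies, uniformly in such $j$,
$$
\mathcal Gg(N+j)=\rho^*+\nu\,[\,v'(y)+v(y)^2+o(1)\,].\tag{4.4}
$$
In (2.1) we have $d_k=-\omega v'(y)k(k+1)/(2\ell^2)+o(\ell^{-2})$ for $-1\le k\le R$. Uniformly in $a$, the logarithm there is thus
$$
\frac{\omega v'(y)}{\ell^2}\,m(a,D_j)+o(\ell^{-2}),\qquad m(a,\theta):=\sum_kp_k^\theta(a)\frac{k(k+1)}2.
$$
The function $m$ is continuous, and $m(a^*,\theta^*)=\sigma^2/2$. By compactness and the uniqueness of $a^*$, both the minimizers in (2.1) and those of $H(\cdot,D_j)$ tend to $a^*$. Evaluating (2.1) at a minimizer of each kind yields
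$$
\mathcal Gg(N+j)=H(D_j)+\frac{\omega\sigma^2v'(y)}{2\ell^2}+o(\ell^{-2}).
$$
Since $\omega\sigma^2/2=\kappa\omega^2/2=B$, this is (4.4).

*Step 2: The lower bound.* Let $0<z<z'<\zeta$ and $v(y)=w(y-z')$ for $y\ge0$, so that $v'+v^2=y-z'$. Choose $Y>0$ with $|v'(Y)|<z'-z$. Then $v(Y)^2<Y-z$. Define
$$
D_j=\theta^*+\frac\omega\ell\,v(\min\{y,Y\}),\qquad g=g_{D_0,D}+C_0.
$$
For large $\ell$ we have $g\ge0$ and $\varepsilon g(N+j)\ge\nu y(1-C/\ell)$. We check that
$$
\mathcal Gg\le\rho^*-z\nu+\varepsilon g.\tag{4.5}
$$

For $y\le Y-R/\ell$, this follows from (4.4). For larger $y$, Lemma 2.2(b) gives
$$
\mathcal Gg(N+j)\le H(D_j)=\rho^*+\nu\,[\,v(Y)^2+o(1)\,],
$$
which suffices by the choice of $Y$.

For $x<N$ we have $\mathcal Gg(x)\le b(D_0)$. If $\theta^*<\bar\theta$, then $b(D_0)\to b(\theta^*)<\rho^*$. If $\theta^*=\bar\theta$, then $z'<\zeta_1$, so $v(0)<0$, and Lemma 2.1 gives $b(D_0)\le\rho^*-c_1/\ell$. In both cases $b(D_0)\le\rho^*-z\nu$ for large $\ell$.

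This proves (4.5). By Lemma 3.1(a), $\liminf e_\beta(x)/\nu\ge z$.

*Step 3: A profile for the upper bound.* Let $z>\zeta$. We choose $y_0\ge0$ and $s_0>-\zeta_0$ with $w(s_0)>0$ and $y_0-s_0<z$, as follows.

- If $\theta^*=\bar\theta$, take $y_0=0$ and $-\min\{z,\zeta_0\}<s_0<-\zeta_1$.
- If $\theta^*<\bar\theta$, fix $\Lambda\ge1$ with $\omega\Lambda\ge\max\{R\bar\theta,R^2/c_0\}$, and define $s_0$ by $w(s_0)=\Lambda/y_0$. As $y_0\downarrow0$ we have $s_0\downarrow-\zeta_0$, so a small $y_0>0$ will do. In this case put $v(y)=\Lambda/y$ on $(0,y_0]$. There $v'+v^2\ge0>y-z$.

In both cases put
$$
v(y)=w(s)-\eta(y-y_0),\qquad s=s_0+y-y_0,\qquad y\ge y_0.
$$
Then
$$
v'+v^2\ge y-(y_0-s_0)-\eta-2\eta(y-y_0)w(s).
$$
The product $(y-y_0)w(s)$ is bounded above. So for small $\eta>0$ the right side exceeds $y-z$ by a fixed positive amount. If $y_0>0$, we round off the corner of $v$ in a small neighborhood of $y_0$. We obtain a decreasing $C^1$ function with
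$$
v'(y)+v(y)^2>y-z.\tag{4.6}
$$
For large $y$, $v'$ is bounded and $v(y)\le-\eta y/2$.

Let $D_j$ be $\theta^*+\omega v(y)/\ell$, truncated below at $0$. If $\theta^*<\bar\theta$, truncate it also above at $\bar\theta$, with $D_0=\bar\theta$. For large $\ell$ this is a profile, $D_R\ge\bar\theta$, and $D_j=0$ for $j\ge C\ell^2$. The function $g=g_{\bar\theta,D}-C_0$ is therefore bounded, and
$$
\varepsilon g(N+j)\le\frac{\Theta}{\theta^*}\,\nu\Big(y+\frac1\ell\Big),\qquad \varepsilon\sup g=O(1/\ell).\tag{4.7}
$$

*Step 4: The upper bound.* We check that, for large $\ell$,
$$
\mathcal Gg\ge\rho^*-z\nu+\varepsilon g.\tag{4.8}
$$
For $x<N$ this holds because $\mathcal Gg(x)\ge\rho^*$ and $g(x)\le0$. The other states fall into three ranges.

First, if $\theta^*<\bar\theta$, fix $0<y_1<\min\{y_0/2,z\theta^*/\Theta\}$ and let $y\le y_1$. For $j\le i\le j+R$ we have $D_i-\theta^*=q(i)$, where $q(s)=\min\{\bar\theta-\theta^*,\omega\Lambda/s\}$. Since $q$ is nonincreasing and $|q'|\le q^2/(\omega\Lambda)$,
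$$
R(D_j-D_{j+R})\le\frac{R^2q(j)^2}{\omega\Lambda}\le c_0\,q(j)^2.
$$
By (4.3) and Lemma 2.2(b), $\mathcal Gg(N+j)\ge\rho^*$. By (4.7), $\varepsilon g(N+j)\le z\nu$. So (4.8) holds. If $\theta^*=\bar\theta$, we omit this range and put $y_1=0$.

Second, let $y\ge Y$, with $Y$ large. Here $D_j-D_{j+R}\le C\nu$. If $D_j>0$, then (4.3) and Lemma 2.2(b) give
$$
\mathcal Gg(N+j)\ge\rho^*+\nu(c_1y^2-C).
$$
In view of (4.7), this implies (4.8) for a suitable $Y$ independent of $\ell$. If $D_j=0$, then $\mathcal Gg(N+j)=H(0)>\rho^*$, and the second estimate in (4.7) suffices.

Third, let $y_1\le y\le Y$. For large $\ell$ no truncation occurs here, and $g(N+j)=\theta^*j+O(\log\ell)$. Thus $\varepsilon g(N+j)=\nu[y+o(1)]$, and (4.8) follows from (4.4) and (4.6).

Since $g\ge-2C_0$, Lemma 3.1(b) gives $\limsup e_\beta(x)/\nu\le z$. Letting $z\to\zeta$ in Steps 2 and 4 completes the proof. □

## 5. Examples

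**Example 5.1 (A queue with a busy cost).** There is one action. The state moves up by one with probability $p\in(0,1/2)$. With probability $q=1-p$ it moves down by one, or stays put if it is at $0$. The cost is $0$ at the origin and $k>0$ elsewhere. Then $N=R=1$, and
$$
b(\theta)=\log(q+pe^\theta),\qquad H(\theta)=k+\log(pe^\theta+qe^{-\theta}).
$$
Assumption A.2 holds, because $b(0)<H(0)$ and $H'(0)<0$. The function $H$ is smallest at $\theta^*=\frac12\log(q/p)$, where $H''=1$. We have $b(\theta^*)\le H(\theta^*)$ exactly when
$$
k\ge k_c:=\log\frac{1+\sqrt{q/p}}2.
$$
If $k<k_c$, the graphs of $b$ and $H$ cross at $\bar\theta<\theta^*$, so the model is regular and $e_\beta(x)=O(1-\beta)$. If $k\ge k_c$, then $\rho^*=k+\log(2\sqrt{pq})$, and Theorem 4.3 gives
$$
e_\beta(x)\sim\frac\zeta2\Big((1-\beta)\log\frac qp\Big)^{2/3},
$$
with $\zeta=\zeta_1$ for $k=k_c$ and $\zeta=\zeta_0$ for $k>k_c$. Increasing $k$ is the same as increasing the risk aversion.

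**Example 5.2 (Every exponent in $[1/2,2/3]$).** Let $A_\infty$ be a nonempty compact subset of $[1,2]$, and let $N=R=1$. From state $0$ the chain moves to $1$ at no cost. For $x\ge1$ let
$$
p_{1}(a)=\frac{e^{-a}}{2\cosh a},\qquad p_{-1}(a)=\frac{e^{a}}{2\cosh a},\qquad c(a)=3+\log\cosh a.
$$
Then $b(\theta)=\theta$ and $H(a,\theta)=3+\log\cosh(\theta-a)$. Hence $\rho^*=\bar\theta=3<H(0)$, and
$$
F(\theta)=\log\cosh\big(\operatorname{dist}(\theta,A_\infty)\big).
$$
Suppose that the $s$-neighborhood of $A_\infty$ has measure $\asymp s^{1-d}$ as $s\downarrow0$, so that $A_\infty$ has Minkowski dimension $d$. Then $\mu(t)\asymp t^{(1-d)/2}$, and Theorem 4.2(c) gives
$$
e_\beta(x)\asymp(1-\beta)^{2/(3+d)}.
$$
A finite set gives $d=0$, and an interval gives $d=1$. For $u>0$, the set $\{1\}\cup\{1+n^{-u}:n\ge1\}$ satisfies the condition with $d=1/(1+u)$. Thus both bounds in Theorem 4.2(b), and all intermediate powers, are attained.

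**Example 5.3 (No rate without Assumption A.1(iii)).** In Example 5.1 take $k\ge k_c+1$. Replace the cost at $x\ge1$ by $k-\eta_x$, where $1\ge\eta_0\ge\eta_1\ge\cdots$ and $\eta_x\to0$. Put $\rho=k+\log(2\sqrt{pq})$.

The function $g(x)=\theta^*x$ satisfies $\mathcal Gg(x)\le\rho-\eta_x$ for every $x$, so $J\le\rho$. The smaller cost $\min\{c,k-\eta_n\}$ satisfies Assumption A.1, and (2.3) gives $J\ge\rho-\eta_n$. Hence $J\equiv\rho<k=\lim_xc(x)$, and the hypotheses of [HM2] hold.

The proof of Lemma 3.1 does not use Assumption A.1(iii). Applying it with $\rho$ in place of $\rho^*$, we get
$$
\rho-(1-\beta)V_\beta(0)\ge\inf_x\{\eta_x+\varepsilon\theta^*x\}\ge\min\{\eta_{\lceil1/\varepsilon\rceil},\theta^*\}.
$$
The right side can tend to zero as slowly as we please.

## Appendix

*Proof of Lemma 2.1.* For $f\in\prod_{x<N}A(x)$, define a matrix indexed by $\{0,\dots,N-1\}$ by
$$
Q_\theta^f(x,y)=e^{c(x,f(x))}\times\begin{cases}\pi(y|x,f(x)),&y<N-1,\\ \sum_{k\ge0}e^{k\theta}\pi(N-1+k|x,f(x)),&y=N-1.\end{cases}
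$$
It is irreducible by Assumption A.1(ii). Denote its Perron root by $\lambda(f,\theta)$.

Let $Mu(x)=\min_f(Q^f_\theta u)(x)$. By Brouwer's theorem, the map $u\mapsto(u+Mu)/\|u+Mu\|_1$ has a fixed point $u$ in the unit simplex. Thus $Mu=\lambda u$ for some $\lambda\ge0$. A single $f$ attains the minimum in every coordinate. By the Perron–Frobenius theorem, $u>0$ and $\lambda=\lambda(f,\theta)>0$. Every other $f'$ satisfies $Q_\theta^{f'}u\ge\lambda u$, so $\lambda(f',\theta)\ge\lambda$. The two identities in the lemma therefore hold with
$$
b(\theta)=\min_f\log\lambda(f,\theta),\qquad \psi_\theta(x)=\log\frac{u(x)}{u(N-1)}\quad(x<N).
$$

The Perron root is simple. Hence it and the normalized positive left and right eigenvectors $l,u$ depend continuously on $(f,\theta)$, and
$$
\partial_\theta\log\lambda(f,\theta)=\frac{l\cdot(\partial_\theta Q^f_\theta)u}{\lambda(f,\theta)\;l\cdot u}.
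$$
This is continuous and positive, because $\partial_\theta Q_\theta^f\ge0$ and its $(N-1,N-1)$ entry is positive. Compactness gives the bi-Lipschitz property and the bound on $\psi_\theta$. Finally $\lambda(f,\theta)\ge Q_\theta^f(N-1,N-1)\ge c_1e^\theta$, so $b(\theta)\to\infty$. □

**Lemma A.1.** *On $(-\zeta_0,\infty)$, the function $w=\operatorname{Ai}'/\operatorname{Ai}$ satisfies $w'(s)+w(s)^2=s$ and $w'<0$. Moreover, $w(s)\to+\infty$ as $s\downarrow-\zeta_0$, $w(-\zeta_1)=0$, and $w'(s)\to0$ as $s\to\infty$.*

*Proof.* The differential equation follows from $\operatorname{Ai}''(s)=s\operatorname{Ai}(s)$. The behavior at $-\zeta_0$ and $-\zeta_1$ follows from their definitions. The standard expansions of $\operatorname{Ai}$ and $\operatorname{Ai}'$ [O, Section 9.7] give $w(s)=-\sqrt s-1/(4s)+o(1/s)$. Hence $w'(s)\sim-1/(2\sqrt s)$ as $s\to\infty$.

At any zero of $w'$ we have $w''=1$. So $w'$ would be positive to the right of its largest zero, which is impossible. Thus $w'<0$ throughout. □
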